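# The dimension of the solution set of a strongly monotone quasi-variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-variational inequality in $\mathbb R^n$ is known to have exactly one solution if $\alpha\gamma<1$. Here $\gamma$ is the condition number of its Lipschitz continuous strongly monotone operator, and $\alpha$ is the rate of variation of the projections onto its feasible sets. We ask how large the solution set can be when this condition fails. For every $\alpha\in(0,1)$ there are thresholds $\gamma_1\le\gamma_2\le\dots$ such that, for $\gamma_k<\gamma<\gamma_{k+1}$, the largest possible dimension of a $C^1$ manifold of solutions is exactly $d=\lfloor kn/(k+1)\rfloor$. The first two thresholds are $1/\alpha$ and $(1+\sqrt{1-\alpha^2})^2/\alpha^3$. In general, $\gamma_k$ equals the Chebyshev value $T_{2k-1}(1/\alpha)$ up to a factor between $1$ and $1/(1-\alpha^2)$.

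The number $d$ is also a complexity exponent. Let $n\ge2$ be fixed, let $\gamma_k<\gamma<T_{2k+1}(1/\alpha)$, and let the feasible sets be $\alpha$-Lipschitz translates of a semialgebraic convex set. Then all solutions in a cube can be enclosed with residual $\epsilon$ using $O(\epsilon^{-d})$ evaluations, and no deterministic method has a better worst-case exponent.

**Keywords:** quasi-variational inequality, monotone operators, non-uniqueness, Chebyshev polynomials, complexity analysis.

## 1 Introduction

### 1.1 Motivation

Let $\mathcal Q(x)$, $x\in E=\mathbb R^n$, be nonempty closed convex subsets of $E$, and let $g:E\to E$. We study the solution set $X_*$ of the quasi-variational inequality (QVI)

$$x\in\mathcal Q(x),\qquad \langle g(x),y-x\rangle\ge0\quad\forall y\in\mathcal Q(x).\tag{1.1}$$

The operator is strongly monotone and Lipschitz continuous. Scaling it does not change $X_*$, so we assume that

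$$\langle g(x)-g(y),x-y\rangle\ge\|x-y\|^2,\qquad \|g(x)-g(y)\|\le\gamma\|x-y\|\quad\forall x,y\in E.\tag{1.2}$$

The variation of the feasible sets is measured by their Euclidean projections:

$$\|\pi_{\mathcal Q(x)}(z)-\pi_{\mathcal Q(y)}(z)\|\le\alpha\|x-y\|\quad\forall x,y,z\in E.\tag{1.3}$$

For example, (1.3) holds for a *moving set* $\mathcal Q(x)=c(x)+\bar Q$ with $\alpha$-Lipschitz $c$ [6, Lemma 2].

Noor and Oettli [7] proved unique solvability for $\alpha<1-\sqrt{1-\gamma^{-2}}$. Nesterov and Scrimali [6] extended this range to $\alpha\gamma<1$ by showing that $X_*$ is the fixed-point set of an $\alpha\gamma$-Lipschitz relaxation operator. Wachsmuth [8] showed by a planar example that their condition is sharp. He also weakened it for gradient operators and moving sets.

These results do not describe the solution set beyond the threshold. The Lipschitz constant of the relaxation operator is of no help there, since any closed set is the fixed-point set of a map with constant arbitrarily close to one. For $\alpha=1$ nothing can be said either: if $\mathcal Q(x)=\{x\}$, then $X_*=E$. We therefore ask:

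*Given $\alpha<1$ and $\gamma>1/\alpha$, what is the largest possible dimension of $X_*$?*

The answer is a staircase, and the condition of [6] marks its first step. For instance, let $\alpha=0.1$. The largest dimension of a manifold of solutions jumps from $0$ to $\lfloor n/2\rfloor$ at $\gamma=10$. It keeps this value until $\gamma\approx3980$, where it jumps to $\lfloor 2n/3\rfloor$. It reaches $\lfloor 3n/4\rfloor$ only at $\gamma\approx1.6\cdot10^6$.

Dimensions of solution sets have been studied for generic Nash games with shared constraints [2], and for polynomial variational inequalities through ranks of Jacobians [3]. We know of no earlier bound in terms of $\alpha$ and $\gamma$ outside the range of uniqueness.

### 1.2 Contents

In Section 2 we study a linear model of (1.1). A Krylov subspace argument reduces the question to hyperplanes, which explains the fractions $k/(k+1)$. We compute $\gamma_1$ and $\gamma_2$. For $k\ge3$ we obtain only two-sided bounds on $\gamma_k$, whose ratio is at most $1/(1-\alpha^2)$.

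In Section 3 we prove the dimension formula. Its upper bound requires nothing beyond (1.2) and (1.3), and it is attained by moving sets. The formula does not cover the threshold values $\gamma=\gamma_k$ themselves.

In Section 4 we consider moving sets with semialgebraic $\bar Q$. We bound the Hausdorff dimension of $X_*$ and give upper and lower bounds on the cost of enclosing all solutions. For polyhedral $\bar Q$ the dimension never exceeds $n/2$, however large $\gamma$ is.

### 1.3 Notation

Throughout, $0<\alpha<1$ and $\gamma\ge1$. We define $t>0$ by $\cosh t=1/\alpha$ and put $s_i=\sinh(it)/\sinh t$. Then

$$s_{i-1}+s_{i+1}=2s_i/\alpha,\qquad s_{i-1}s_{i+1}=s_i^2-1,\qquad T_i(1/\alpha)=\cosh(it),\tag{1.4}$$

where $T_i$ is the Chebyshev polynomial of the first kind.

The orthogonal projector onto a subspace $H$ is denoted by $\Pi_H$. We use two compact convex sets of linear operators on $E$:

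$$\mathcal G(\gamma)=\{G:\ G+G^T\succeq2I,\ \|G\|\le\gamma\},\qquad \mathcal P=\{P=P^T:\ 0\preceq P\preceq I\}.$$

Wherever they exist, the Jacobians of $g$ belong to $\mathcal G(\gamma)$. Those of a projection onto a closed convex set belong to $\mathcal P$, since the projection is a nonexpansive gradient of a convex function. Finally, for each $\lambda>0$,

$$x\in X_*\iff x=\pi_{\mathcal Q(x)}(x-\lambda g(x)).\tag{1.5}$$

In particular, $X_*$ is closed.

## 2 Linearized problem

In this section $E$ is any Euclidean space of dimension $n\ge1$. The following notion will describe tangent spaces of $X_*$.

**Definition 1** *A subspace $K\subseteq E$ is $\gamma$-neutral if there are $G\in\mathcal G(\gamma)$ and a linear operator $C$ with $\|C\|\le\alpha$ such that the bilinear form*

$$S(u,v)=\langle Gu,Cv-v\rangle$$

*is symmetric and positive semidefinite on $K$. The threshold $\gamma_k=\gamma_k(\alpha)$ is the infimum of those $\gamma\ge1$ for which $\mathbb R^{k+1}$ has a $\gamma$-neutral hyperplane.*

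Thus $\gamma_0=1$. We first bound the dimension of a neutral subspace. Let $\Omega$ be the set of pairs $(y,p)\in E\times E$ such that, for some $x\in E$,

$$\|x-y\|\le\alpha\|x\|,\qquad \langle p,x\rangle\le-\|x\|^2,\qquad \|p\|\le\gamma\|x\|.$$

Since $(1-\alpha)\|x\|\le\|y\|$, the set $\Omega$ is a closed cone, and $y=0$ implies $p=0$ on it.

**Lemma 1** *Every $(y,p)\in\Omega$ satisfies*

$$\|y\|^2+\langle p,y\rangle\le\alpha\|p\|\,\|y\|,\tag{2.1}$$

$$(1-\alpha^2)\langle p,y\rangle\le(\alpha\gamma-1)\|y\|^2.\tag{2.2}$$

**Proof:**
We may assume $y\ne0$, so that $x\neq0$. The point $\hat x=\frac{\|y\|^2}{\|x\|^2}x$ satisfies

$$\|\hat x-y\|=\tfrac{\|y\|}{\|x\|}\|x-y\|\le\alpha\|y\|,\qquad \langle p,\hat x\rangle\le-\|y\|^2,\qquad \|p\|\,\|\hat x\|\le\gamma\|y\|^2.$$

The first two relations give (2.1). Next,

$$\|(1-\alpha^2)y-\hat x\|^2-\alpha^2\|\hat x\|^2=(1-\alpha^2)\left(\|\hat x-y\|^2-\alpha^2\|y\|^2\right)\le0.$$

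Hence $(1-\alpha^2)\langle p,y\rangle\le\langle p,\hat x\rangle+\alpha\|p\|\,\|\hat x\|$, and (2.2) follows. $\Box$

**Lemma 2** *Let $k\ge1$ and $\gamma<T_{2k-1}(1/\alpha)$. For each $P\in\mathcal P$ there is a subspace $V$ with $\dim V\ge n/k$ such that*

$$(Pz,\ z-Pz)\notin\Omega\qquad\forall z\in V\setminus\{0\}.\tag{2.3}$$

**Proof:**
Consider the increasing sequence

$$a_i=\frac{2s_is_{i+1}}{\alpha}=\frac{\alpha T_{2i+1}(1/\alpha)-1}{1-\alpha^2},\qquad i\ge0,$$

which starts at $a_0=0$. By (1.4), consecutive terms $a=a_{i-1}$ and $b=a_i$ satisfy $a+b=4s_i^2/\alpha^2$ and $ab=4s_i^2(s_i^2-1)/\alpha^2$. Therefore

$$\tfrac14\alpha^2(a+b)^2=a+b+ab.\tag{2.4}$$

To each eigenvalue $\lambda_j$ of $P$ assign the slope $\nu_j=(1-\lambda_j)/\lambda_j\in[0,\infty]$. One of the $k$ intervals

$$[a_0,a_1),\ \dots,\ [a_{k-2},a_{k-1}),\ [a_{k-1},\infty]$$

contains at least $n/k$ slopes, counted with multiplicity. Let $V$ be spanned by the corresponding eigenvectors.

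Suppose that $z\in V\setminus\{0\}$ and $(y,p)=(Pz,z-Pz)\in\Omega$. Then $y\neq0$. In an orthonormal eigenbasis, $p_j=\nu_jy_j$ if $\nu_j$ is finite, and $y_j=0$ otherwise.

If the interval is the last one, then $\langle p,y\rangle\ge a_{k-1}\|y\|^2$. By (2.2) this gives $\gamma\ge T_{2k-1}(1/\alpha)$, a contradiction.

If the interval is $[a,b)$, then

$$(a+b)\langle p,y\rangle\overset{(2.1)}{\le}\alpha(a+b)\|p\|\,\|y\|-(a+b)\|y\|^2\overset{(2.4)}{\le}\|p\|^2+ab\|y\|^2.$$

Thus $\sum_j(\nu_j-a)(\nu_j-b)y_j^2\ge0$, where the sum runs over $\nu_j\in[a,b)$. Every term is nonpositive, so all terms vanish and $p=ay$. Now (2.1) reads $1+a\le\alpha a$, which is false. $\Box$

**Lemma 3** *If $K$ is $\gamma$-neutral, $k\ge1$ and $\gamma<T_{2k-1}(1/\alpha)$, then $\dim K\le n-n/k$. In particular, the whole space is not $\gamma$-neutral for any $\gamma$.*

**Proof:**
The operator $Y=I-C$ is invertible. Put

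$$H=YK,\qquad N=-\Pi_HGY^{-1}|_H.\tag{2.5}$$

For $u,v\in K$ we have $\langle NYu,Yv\rangle=S(u,v)$. Hence $N$ is symmetric and positive semidefinite on $H$, and $P=(I+N)^{-1}\Pi_H$ belongs to $\mathcal P$.

For $u\in K$ let $z=Yu-Gu$. Then $\Pi_Hz=(I+N)Yu$, so $Pz=Yu$. In particular, the map $u\mapsto z$ is injective. Moreover, $(Pz,z-Pz)=(Yu,-Gu)\in\Omega$, as we see by taking $x=u$. Thus $(Y-G)K$ meets the subspace $V$ of Lemma 2 only at zero, and $\dim K+\dim V\le n$. The last assertion follows by taking $k$ large. $\Box$

The next lemma shows that hyperplanes are the only case to consider.

**Lemma 4** *If $E$ has a $\gamma$-neutral subspace $K$ of codimension $m$, and $km<n$ for some $k\geq1$, then $\gamma\ge\gamma_k$.*

**Proof:**
The conditions $u,Gu,\dots,G^{k-1}u\in K$ amount to $km<n$ homogeneous linear equations. Let $u\ne0$ satisfy them, and put

$$K'=\operatorname{span}\{u,\dots,G^{k-1}u\}\subseteq K,\qquad E'=\operatorname{span}\{u,\dots,G^ku\}.$$

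The operators $\Pi_{E'}G|_{E'}$ and $\Pi_{E'}C|_{E'}$ satisfy the bounds of Definition 1 on $E'$. Since $GK'\subseteq E'$, they produce the same form $S$ on $K'$. Hence $K'$ is $\gamma$-neutral in $E'$, and $K'\ne E'$ by Lemma 3.

A linear dependence among $u,\dots,G^ku$ would make $K'$ invariant under $G$, and then $K'=E'$. So these vectors are independent, and $K'$ is a hyperplane in a space of dimension $k+1$. $\Box$

Taking $m=1$ and $n=k+2$, we see that $\gamma_k\le\gamma_{k+1}$. To estimate the thresholds from above, we use the following construction.

**Lemma 5** *Let $W=-W^T$ and $R=R^T\succeq I$ be $k\times k$ matrices, and let $b\in\mathbb R^k$. If*

$$(R+W)^T(R+W)-\alpha^2(I+W)^T(I+W)=\alpha^2bb^T,\tag{2.6}$$

*then $\gamma_k^2\le1+\frac12\|W\|_F^2+\|b\|^2$, where $\|\cdot\|_F$ is the Frobenius norm.*

**Proof:**
Identify $\mathbb R^k$ with $K=\mathbb R^k\times\{0\}$, and put

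$$G=I+\widetilde W,\qquad \widetilde W=\begin{pmatrix}W&-b\\ b^T&0\end{pmatrix}.$$

Then $G+G^T=2I$. The nonzero singular values of a skew-symmetric matrix come in pairs, so

$$\|G\|^2=1+\|\widetilde W\|^2\le1+\tfrac12\|\widetilde W\|_F^2=1+\tfrac12\|W\|_F^2+\|b\|^2.$$

By (2.6), $\|(R+W)u\|=\alpha\|Gu\|$ for $u\in K$. Hence the rules $C^TGu=(R+W)u$ for $u\in K$ and $C^T=0$ on $(GK)^\perp$ define an operator $C$ of norm $\alpha$. On $K$ we obtain $S(u,v)=\langle(R-I)u,v\rangle$. $\Box$

**Theorem 1** *For all $k\ge1$,*

$$T_{2k-1}(1/\alpha)\ \le\ \gamma_k\ \le\ \frac{s_k^2}{\alpha}\ \le\ \frac{T_{2k-1}(1/\alpha)}{1-\alpha^2}.\tag{2.7}$$

*In particular, $\gamma_1=1/\alpha$.*

**Proof:**
The first inequality follows from Lemma 3 with $n=k+1$, since then $n-n/k<k$. The third is equivalent to $\sinh^2(kt)\le\cosh t\,\cosh((2k-1)t)$. It holds because the right-hand side is at least $\frac12\cosh(2kt)$.

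For the second inequality, define for $1\le i,j\le k$

$$\rho_i=\alpha\cosh((2i-1)t),\qquad v_i=\sqrt{s_{2i-1}},\qquad R=\operatorname{diag}(\rho_i),\qquad W_{ij}=\operatorname{sign}(i-j)\,v_iv_j.$$

Then $R\succeq I$. The addition formulas for hyperbolic functions give

$$\sum_{i=1}^kv_i^2=s_k^2,\qquad \rho_i^2-\alpha^2=(1-\alpha^2)v_i^4,\qquad \rho_{i+1}-\rho_i=(1-\alpha^2)(v_i^2+v_{i+1}^2).$$

The left-hand side of (2.6) is the symmetric matrix

$$A=R^2-\alpha^2I+(RW-WR)+(1-\alpha^2)W^TW.$$

Its diagonal entries are

$$A_{ii}=(1-\alpha^2)\left[v_i^4+v_i^2(s_k^2-v_i^2)\right]=(1-\alpha^2)s_k^2v_i^2.$$

For $i<j$ put $\omega_{ij}=\sum_{l=i}^{j-1}(v_l^2+v_{l+1}^2)$. Then

$$(RW-WR)_{ij}=(\rho_j-\rho_i)v_iv_j=(1-\alpha^2)\,\omega_{ij}v_iv_j,\qquad (W^TW)_{ij}=(s_k^2-\omega_{ij})v_iv_j.$$

Hence $A=(1-\alpha^2)s_k^2\,vv^T$, and (2.6) holds with $b=(s_k\sinh t)\,v$. Since $v_1=1$, we have $\|W\|_F^2\le s_k^4-1$. Lemma 5 now gives $\gamma_k^2\le s_k^4(1+\sinh^2t)=s_k^4/\alpha^2$. $\Box$

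If $\alpha\le\sqrt3/2$, then $e^{-t}\cosh t\le\frac23\le2\sinh^2t$. Consequently,

$$\gamma_k<\frac{e^{2kt}\cosh t}{4\sinh^2t}\le\frac{e^{(2k+1)t}}2<T_{2k+1}(1/\alpha)\le\gamma_{k+1}\qquad(k\ge1,\ \alpha\le\sqrt3/2).\tag{2.8}$$

So, at least in this range, all thresholds are distinct. The second one can be found exactly for every $\alpha$.

**Theorem 2** $\displaystyle\ \gamma_2=\frac{e^{2t}}\alpha=\frac{(1+\sqrt{1-\alpha^2})^2}{\alpha^3}.$

**Proof:**
The lower bound is an inequality of Kantorovich type. Let $K$ be a $\gamma$-neutral plane in $\mathbb R^3$. Put $M=\Pi_KC^TG|_K$ and $\sigma=\alpha\gamma$. Then

$$\langle Mu,v\rangle=\langle Gu,v\rangle+S(u,v)\quad\forall u,v\in K,\qquad 1\le\|M\|\le\sigma.$$

Choose a unit vector $u\in K\cap G^{-1}K$, and let $\theta\in[0,\pi/2)$ be the angle between $u$ and $Mu$. Choose a unit vector $v\in K$ with $\langle Mu,v\rangle=0$ and $\langle u,v\rangle=\sin\theta$. Denote

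$$a=\langle Gu,u\rangle\ge1,\qquad \xi=S(u,u)/a\ge0,\qquad \zeta=\sigma\cos\theta-1.$$

Since $\langle Mv,v\rangle=\langle M(v-u\sin\theta),v\rangle\le\sigma\cos\theta$, we have $0\le S(v,v)\le\zeta$. Therefore

$$|\langle Gu,v\rangle|=|S(u,v)|\le\sqrt{a\xi\zeta}\le a\sqrt{\xi\zeta}.$$

The vector $Gu$ lies in $K=\operatorname{span}\{u,v\}$. Hence

$$\begin{aligned}
\cos^2\theta\,\|Gu\|^2&=a^2+\langle Gu,v\rangle^2-2a\sin\theta\,\langle Gu,v\rangle\\
&\le a^2\left[1+\xi\zeta+2\sin\theta\sqrt{\xi\zeta}\right]\\
&\le a^2\left[1+\xi\zeta+\zeta(1-\cos\theta)+\xi(1+\cos\theta)\right]\\
&=a^2\left[(1+\xi)(\sigma+1)\cos\theta-\sigma\cos^2\theta\right]\ \le\ \frac{(\sigma+1)^2}{4\sigma}\,a^2(1+\xi)^2.
\end{aligned}$$

On the other hand, $a(1+\xi)=\|Mu\|\cos\theta\le\alpha\|Gu\|\cos\theta$. Thus $\cosh t\le\frac12(\sigma^{1/2}+\sigma^{-1/2})$. As $\sigma\geq1$, this means $\sigma\ge e^{2t}$.

For the upper bound, let $\sigma=e^{2t}$ and $\tau=\frac{2\sigma}{\sigma+1}=\alpha\sqrt\sigma$. Take

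$$R=\begin{pmatrix}1+\sigma-\tau&0\\0&1\end{pmatrix},\qquad W=\sqrt{\sigma-1}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The matrix $(R+W)\operatorname{diag}(1,-1)$ is symmetric, with trace $\sigma-\tau$ and determinant $\tau-2\sigma=-\sigma\tau$. So the singular values of $R+W$ are $\sigma$ and $\tau$. Also $\alpha^2(I+W)^T(I+W)=\tau^2I$. Hence (2.6) holds for some $b$ with $\|b\|^2=\sigma^2/\alpha^2-\sigma$, and Lemma 5 gives $\gamma_2\le\sigma/\alpha$. $\Box$

## 3 Solution sets of QVI

We now return to problem (1.1). The data may be nondifferentiable at every solution, so we linearize by averaging. The next lemma is a standard argument from the theory of generalized Jacobians (compare [1]).

**Lemma 6** *Let $F:\mathbb R^m\to\mathbb R^n$ be Lipschitz continuous, with Jacobian in a compact convex set $\mathcal C$ almost everywhere. Let $J$ be a linear map on a subspace $K\subseteq\mathbb R^m$, and suppose that*

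$$F(\bar z+u)=F(\bar z)+Ju+o(\|u\|),\qquad u\in K.$$

*Then $J$ is the restriction to $K$ of an element of $\mathcal C$.*

**Proof:**
Choose an orthonormal basis whose first vectors $e_1,\dots,e_d$ span $K$. Let $A_\tau\in\mathcal C$ be the mean of $F'$ over the box $\bar z+[0,\tau]^d\times[0,\tau^2]^{m-d}$. For $i\le d$, the vector $A_\tau e_i$ is the mean of $[F(z+\tau e_i)-F(z)]/\tau$ over a face of the box. The box lies within $O(\tau^2)$ of $\bar z+K$, so these quotients tend to $Je_i$ uniformly as $\tau\to0$. Thus any limit point of $A_\tau$ agrees with $J$ on $K$. $\Box$

The next proof lets the step size tend to infinity, a device taken from [6, Theorem 6].

**Lemma 7** *Assume (1.2) and (1.3). If $X_*$ meets a $d$-dimensional $C^1$ submanifold of $E$ in a set of positive $d$-dimensional measure, where $d\ge1$, then $E$ has a $\gamma$-neutral subspace of dimension $d$.*

**Proof:**
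Take a local parametrization $\varphi$ of the manifold such that $\varphi^{-1}(X_*)$ has positive measure. By the theorems of Lebesgue and Rademacher, this set contains a density point at which $g\circ\varphi$ is differentiable. Let $\bar x\in X_*$ be its image, and let $K$ be the tangent space at $\bar x$. Then, for $u\in K$,

$$\operatorname{dist}(\bar x+u,X_*)=o(\|u\|),\qquad g(\bar x+u)=g(\bar x)+Gu+o(\|u\|)\tag{3.1}$$

with a linear map $G$. By Lemma 6, we can take $G\in\mathcal G(\gamma)$.

The map $\Phi(x,z)=\pi_{\mathcal Q(x)}(z)$ is Lipschitz continuous by (1.3). Its Jacobians belong to the compact convex set $\{(C,P):\|C\|\le\alpha,\ P\in\mathcal P\}$.

Fix $\lambda>0$ and put $\bar z=\bar x-\lambda g(\bar x)$. By (1.5), the Lipschitz map $x\mapsto x-\Phi(x,x-\lambda g(x))$ vanishes on $X_*$. Together with (3.1), this gives

$$\Phi(\bar x+u,\ \bar z+u-\lambda Gu)=\Phi(\bar x,\bar z)+u+o(\|u\|),\qquad u\in K.$$

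Apply Lemma 6 to $\Phi$ and the subspace $\{(u,u-\lambda Gu):u\in K\}$. We obtain $C_\lambda$ with $\|C_\lambda\|\le\alpha$ and $P_\lambda\in\mathcal P$ such that

$$u=C_\lambda u+P_\lambda(u-\lambda Gu)\qquad\forall u\in K.$$

Consequently, the form

$$\langle Gu-u/\lambda,\ C_\lambda v-v\rangle=\tfrac1\lambda\langle u-\lambda Gu,\ P_\lambda(v-\lambda Gv)\rangle$$

is symmetric and positive semidefinite on $K$. Let $\lambda\to\infty$ along a sequence for which $C_\lambda$ converges. The limit shows that $K$ is $\gamma$-neutral. $\Box$

Conversely, a neutral hyperplane gives rise to a hypersurface of solutions.

**Lemma 8** *Let $k\ge0$ and $\gamma>\gamma_k$. There is a problem in $\mathbb R^{k+1}$ with $\mathcal Q(x)=Cx+\bar Q$, $\|C\|\le\alpha$, and semialgebraic $g$ and $\bar Q$, such that:*

*(a) $g$ has a strong monotonicity constant $\mu>1$ and a Lipschitz constant $L<\gamma$;*

*(b) $X_*$ contains a smooth $k$-dimensional manifold passing through the origin;*

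*(c) $\pi_{\bar Q}$ is smooth near $-g(0)$, and its Jacobian at this point has rank $k$.*

*For $k\le1$, the set $\bar Q$ can be taken to be a half-space.*

**Proof:**
Take a $\gamma'$-neutral hyperplane $K$ with $\gamma'<\gamma$. Multiplying $G$ by a number slightly larger than one, we get $G+G^T\succ2I$ and $\|G\|<\gamma$. The form $S$ stays symmetric and positive semidefinite on $K$.

Let $Y=I-C$, define $H$ and $N$ by (2.5), and let $e$ be a unit normal to $H$. There is a linear function $\ell$ on $H$ with

$$-GY^{-1}w=Nw+\ell(w)e,\qquad w\in H.\tag{3.2}$$

Consider the convex set

$$\bar Q=\{w+\tau e:\ w\in H,\ \tau+\tfrac12\langle Nw,w\rangle\le0\}.$$

At its boundary point $y(w)=w-\frac12\langle Nw,w\rangle e$, the vector $e+Nw$ is an outer normal. Writing $Yx=w+\tau e$, define

$$g_0(x)=-(1+\ell(w))(e+Nw)+\left(\tau+\tfrac12\langle Nw,w\rangle\right)GY^{-1}e.$$

By (3.2), $g_0(x)=-e+Gx+q(x)$ with a homogeneous quadratic map $q$. Let $B$ be the ball of radius $\delta$ centered at the origin, and put

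$$g(x)=-e+Gx+q(\pi_B(x)).$$

The last term has Lipschitz constant $O(\delta)$, so (a) holds for small $\delta$.

If $x$ is close to the origin and $x-Cx=y(w)$, then $-g(x)=(1+\ell(w))(e+Nw)$ is an outer normal to $\mathcal Q(x)$ at $x$. Hence $x\in X_*$, and (b) follows.

The map $(w,\lambda)\mapsto y(w)+\lambda(e+Nw)$ is a local diffeomorphism at $(0,1)$, and the projection of its value onto $\bar Q$ is $y(w)$. Thus $\pi_{\bar Q}$ is smooth near $e=-g(0)$, with Jacobian $(I+N)^{-1}\Pi_H$ at $e$. This proves (c).

Finally, $N=0$ for $k=0$. For $k=1$, the hyperplane constructed in Theorem 1 has $R=I$, so again $N=0$. $\Box$

We can now answer our question.

**Theorem 3** *Let $n\ge1$, $k\ge0$ and $d=\lfloor kn/(k+1)\rfloor$.*

*1. If $\gamma<\gamma_{k+1}$, then under (1.2) and (1.3) the set $X_*$ has measure zero in every $C^1$ submanifold of dimension greater than $d$.*

*2. If $\gamma>\gamma_k$, then there is a moving-set problem with semialgebraic data, satisfying (1.2) and (1.3), for which $X_*$ contains a smooth manifold of dimension $d$.*

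*Thus, for $\gamma_k<\gamma<\gamma_{k+1}$, the largest possible dimension of a $C^1$ manifold of solutions is exactly $d$.*

**Proof:**
Put $m=\lceil n/(k+1)\rceil$, so that $d=n-m$. If $\gamma<\gamma_{k+1}$, then by Lemma 4 every $\gamma$-neutral subspace has codimension at least $m$. The first statement now follows from Lemma 7.

For the second, write $n=n_1+\dots+n_m$ with $1\le n_j\le k+1$. Since $\gamma>\gamma_k\ge\gamma_{n_j-1}$, Lemma 8 provides a problem in each $\mathbb R^{n_j}$. Their direct product satisfies (1.2) and (1.3). It has a manifold of solutions of dimension $\sum_j(n_j-1)=d$. $\Box$

If $g$ and the graph of $\mathcal Q$ are semialgebraic, then $X_*$ is a finite union of smooth manifolds. In that case Theorem 3 concerns the dimension of $X_*$ in the usual sense. Combining Theorems 1–3, we obtain the following statement.

**Corollary 1** *Under (1.2) and (1.3) with $\alpha<1$, the set $X_*$ has Lebesgue measure zero for every $\gamma$. If*

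$$\alpha\gamma>1\qquad\text{and}\qquad\alpha^3\gamma<\left(1+\sqrt{1-\alpha^2}\right)^2,$$

*then the largest possible dimension of a $C^1$ manifold of solutions is $\lfloor n/2\rfloor$.*

## 4 Enclosing all solutions

In this section $\mathcal Q(x)=c(x)+\bar Q$, where $\bar Q$ is a fixed nonempty closed convex set. The operator $g$ satisfies (1.2), and $c$ is $\alpha$-Lipschitz. Both are black boxes and need not be semialgebraic. We use the classical change of variable $x\mapsto x-c(x)$ (see [8]) and denote

$$\pi=\pi_{\bar Q},\qquad z(x)=x-c(x)-g(x),\qquad r(x)=x-\pi_{\mathcal Q(x)}(x-g(x))=x-c(x)-\pi(z(x)).$$

The residual $r$ vanishes exactly on $X_*$. The maps $z$ and $r$ are both $(3+\gamma)$-Lipschitz.

Let $D=[-1,1]^n$ and $X_h=\{x\in D:\|r(x)\|\le h\}$. Given $\epsilon\in(0,1]$, we want to find a set $X$ with

$$X_*\cap D\ \subseteq\ X\ \subseteq\ X_\epsilon.\tag{4.1}$$

A uniform grid does this with $O(\epsilon^{-n})$ evaluations. We show that the usual exclusion method of Lipschitz optimization needs fewer.

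$$\boxed{\begin{array}{l}
\textbf{Exclusion method for QVI}\\[1ex]
\textbf{Input: }\text{accuracy }\epsilon.\text{ Set }\mathcal B_0=\{D\}.\\[1ex]
\textbf{Iteration }(i\ge0)\textbf{:}\\
\quad1.\ \text{Set }h_i=(3+\gamma)\sqrt n\,2^{-i}.\\
\quad2.\ \text{Delete from }\mathcal B_i\text{ each cube whose center }x\text{ has }\|r(x)\|>h_i.\\
\quad3.\ \text{If }2h_i\le\epsilon,\text{ stop. Otherwise form }\mathcal B_{i+1}\text{ by splitting}\\
\qquad\text{each remaining cube into }2^n\text{ equal cubes.}\\[1ex]
\textbf{Output: }\text{the union }X\text{ of the remaining cubes.}
\end{array}}\tag{4.2}$$

On a cube of $\mathcal B_i$, the residual differs from its value at the center by at most $h_i$. Hence the output satisfies (4.1).

To count the cubes, we use a theorem of Kurdyka and Parusiński [4]:

*There is a constant $M_n$, depending only on $n$, such that every semialgebraic subset of $\mathbb R^n$ is a finite union of pieces with the following property. Any two points $z,z'$ of a piece can be joined within it by an arc of length at most $M_n\|z-z'\|$.*

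**Lemma 9** *Let $k\ge1$ and $d=\lfloor kn/(k+1)\rfloor$. Assume one of the following:*

*(A) $\bar Q$ is semialgebraic and $\gamma<T_{2k+1}(1/\alpha)$;*

*(B) $\bar Q$ is polyhedral, $k=1$, and $\gamma$ is arbitrary.*

*Then there are finitely many sets $Z_j$ covering $E$, orthogonal projectors $\Pi_j$ of rank at most $d$, and a constant $\Lambda$, all independent of $g$ and $c$, such that*

$$\|x-x'\|\le\Lambda\left(\|r(x)-r(x')\|+\|\Pi_j(z(x)-z(x'))\|\right)\quad\text{whenever } z(x),z(x')\in Z_j.\tag{4.3}$$

**Proof:**
Consider case (A). For $P\in\mathcal P$, Lemma 2 with $k+1$ in place of $k$ gives a subspace $V$ satisfying (2.3), with $\dim V^\perp\le d$. By (2.3), the function

$$\|y-P(y+p)\|+\|\Pi_{V^\perp}(y+p)\|$$

is positive on $\Omega\setminus\{0\}$. It is continuous and positively homogeneous, and $\Omega$ is a closed cone. Hence there is $\kappa_P>0$ such that

$$2\kappa_P\|y+p\|\le\|y-P(y+p)\|+\|\Pi_{V^\perp}(y+p)\|\qquad\forall(y,p)\in\Omega.\tag{4.4}$$

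Cover $\mathcal P$ by finitely many open balls with centers $P$ and radii $\kappa_P/M_n$. The map $\pi$ is semialgebraic, so it is $C^1$ on a dense open semialgebraic set $U$. The preimages of our balls under $\pi'$ are semialgebraic and cover $U$. Split each of them into pieces by the theorem of [4], and let $Z_j$ be the closures of all pieces. These sets cover $E$.

Let $P_j$ be the center associated with $Z_j$, and let $\kappa_j$ and $\Pi_j$ be the corresponding constant and projector in (4.4). Integrating $\pi'-P_j$ along arcs and passing to the closure, we obtain

$$\|\pi(z)-\pi(z')-P_j(z-z')\|\le\kappa_j\|z-z'\|\qquad\forall z,z'\in Z_j.\tag{4.5}$$

In case (B), the space is covered by finitely many sets $Z_j$ on which $\pi$ is affine, with an orthogonal projector $P_j$ as linear part. Let $V$ be the larger of the kernel and the range of $P_j$, so that $\dim V^\perp\le\lfloor n/2\rfloor$. For $z\in V$, one component of $(P_jz,z-P_jz)$ vanishes. Such a pair belongs to $\Omega$ only if it is zero. Thus (2.3) holds, and we again have (4.4) and (4.5).

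Now let $z(x),z(x')\in Z_j$, and denote increments between $x$ and $x'$ by $\Delta$. The pair $y=\Delta x-\Delta c$, $p=-\Delta g$ belongs to $\Omega$. Moreover,

$$y+p=\Delta z,\qquad y=\Delta r+\pi(z(x))-\pi(z(x')).$$

From (4.4) and (4.5) we get $\kappa_j\|\Delta z\|\le\|\Delta r\|+\|\Pi_j\Delta z\|$. Since $(1-\alpha)\|\Delta x\|\le\|y\|\le\|\Delta r\|+\|\Delta z\|$, inequality (4.3) follows. $\Box$

**Theorem 4** *Let $n\ge2$, $k\ge1$ and $d=\lfloor kn/(k+1)\rfloor$.*

*1. Under (A) or (B), the Hausdorff dimension of $X_*$ is at most $d$. Method (4.2) solves (4.1) with $O(\epsilon^{-d})$ evaluations of $g$, $c$ and $\pi$. The constant depends only on $n$, $\alpha$, $\gamma$ and $\bar Q$.*

*2. Let $\gamma>\gamma_k$. There are a semialgebraic $\bar Q$, polyhedral if $k=1$, and a linear $c$ with the following property. Every deterministic method that solves (4.1) for all $g$ satisfying (1.2) needs, in the worst case, at least a constant times $\epsilon^{-d}$ evaluations of $g$ as $\epsilon\to0$.*

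**Proof:**
By (4.3), $X_*$ is a finite union of Lipschitz images of subsets of $\mathbb R^d$. This bounds its Hausdorff dimension.

Each set $\Pi_jz(D)$ has diameter at most $2h_0$ and lies in a space of dimension at most $d$. So it can be covered by $O(2^{id})$ sets of diameter $h_i$. By (4.3), $X_{h_i}$ is then covered by $O(2^{id})$ sets of diameter at most $3\Lambda h_i$. The centers of the cubes that survive iteration $i$ lie in $X_{h_i}$ and are at least $2^{1-i}$ apart. Hence there are $O(2^{id})$ of them. Since $d\ge1$ and the method stops with $2^i=O(1/\epsilon)$, summation over $i$ proves the first statement.

For the second statement we use a resisting oracle, in the manner of [5]. Take the product problem from the proof of Theorem 3. By Lemma 8, it has constants $\mu>1$ and $L<\gamma$, and a $d$-dimensional manifold $\mathcal M\subseteq X_*$ through the origin. Moreover, $\pi$ is smooth near $z(0)=-g(0)$, and $\pi'(z(0))\ne0$.

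Fix a vector $v$ with $\|\pi'(z(0))v\|=2$. Replacing $\mathcal M$ by a neighborhood of the origin in it, we can assume that $\mathcal M\subseteq D$ and that, for all sufficiently small $\epsilon$,

$$\|\pi(z(a))-\pi(z(a)-\epsilon v)\|>\epsilon\qquad\forall a\in\mathcal M.\tag{4.6}$$

Put $\eta=\min\{\mu-1,\gamma-L\}/\|v\|$. The operators

$$\tilde g(x)=g(x)+\epsilon v,\qquad g_a(x)=g(x)+\min\{\epsilon,\eta\|x-a\|\}\,v,\quad a\in\mathcal M,$$

all satisfy (1.2). The point $a$ is a solution for $g_a$. By (4.6), its residual for $\tilde g$ has norm greater than $\epsilon$. So no output is correct for both $\tilde g$ and $g_a$.

These two operators agree outside the ball of radius $\epsilon/\eta$ centered at $a$. Therefore a correct method, when run on $\tilde g$, must query this ball for every $a\in\mathcal M$. The balls of radius $\epsilon/\eta$ around its queries thus cover a fixed $d$-dimensional manifold, which requires at least a constant times $\epsilon^{-d}$ queries. $\Box$

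**Corollary 2** *Let $n\ge2$ be fixed and $k\ge1$. For moving sets with semialgebraic $\bar Q$ and $\gamma_k<\gamma<T_{2k+1}(1/\alpha)$, the optimal worst-case exponent of $1/\epsilon$ for deterministic methods solving (4.1) is $\lfloor kn/(k+1)\rfloor$. For polyhedral $\bar Q$ it is $\lfloor n/2\rfloor$ for every $\gamma>1/\alpha$.*

For $k=1$ the first range is $1/\alpha<\gamma<4/\alpha^3-3/\alpha$. By (2.8), it is nonempty for every $k$ if $\alpha\le\sqrt3/2$.
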